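\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed,xcolor}
\definecolor{shadecolor}{gray}{0.9}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Equilibria in multiagent ski-rental: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Istrate, Bonchi\c{s} and Bogdan characterized the predictionless competitive ratio equilibria of the \emph{multiagent ski-rental problem}, using a separate classification of optimal single-agent algorithms. We give a short, self-contained proof that does without this classification. One formula gives the competitive ratio of every algorithm, and the conditions of the theorem say that each agent minimizes it.

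The printed statement needs two small repairs, as we show by an example. The same formula also yields their description of the equilibria of rational agents, and their bounds on equilibria with predictions.
\end{abstract}

\section{Introduction}

The tenants of a building can go on paying at a laundromat, or they can collect money for a shared washing machine. None of them knows when they will move out, and each would prefer that the others pay. A tenant must therefore hedge against an unknown future while responding to the neighbors' choices. Engelberg and Naor \cite{EN} model such situations as \emph{online games}, in which every player picks an online algorithm and is judged by its competitive ratio.

The rent-or-buy game above is the multiagent ski-rental problem of Istrate, Bonchi\c{s} and Bogdan \cite{IBB,IBB2}. It extends classical ski-rental \cite{KMRS,BE}, and was designed for the study of algorithms with predictions in the style of \cite{PSK}. A different group version, in which buyers split the price evenly, is treated in \cite{Wang}. The main theorem of \cite{IBB}, their Theorem~1, describes all equilibria of predictionless algorithms.

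The only proof known to us, that of \cite{IBB}, quotes a classification of best responses \cite[Theorem~3]{IBB2}. That classification treats prices 0 and 1 as exceptional, and splits the remaining days into early and late ones. It builds on a description of the offline optimum through running minima \cite[Observation~3, Lemma~1]{IBB2}.

\medskip\noindent\textbf{Contributions.} We address two questions:
\begin{shaded}
\begin{itemize}[leftmargin=*]
\item[(1).] Can the equilibria be found without first classifying best responses?
\item[(2).] Do the cases of the characterization have a common source?
\end{itemize}
\end{shaded}
\noindent Both answers are positive:
\begin{shaded}
\begin{itemize}[leftmargin=*]
\item[-] An agent that pledges $w$ toward a license bought on day $r$ has competitive ratio $(r-1+w)/\min(r,Z)$, where $Z$ is its least total cost of buying. There are no exceptional prices or days (Proposition~\ref{prop}).
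\item[-] Hence a profile is an equilibrium iff nobody overpays and the purchase day minimizes every agent's quotient. Writing this out gives the characterization (Theorem~\ref{main}).
\end{itemize}
\end{shaded}
The reduction to one agent facing varying prices is due to \cite{IBB,IBB2}. So are the expression for the offline optimum and the quotient above, which appear there under side conditions. Our estimate of the ratio adapts the textbook argument for a fixed price, where the adversary stops on the day of purchase \cite{KMRS,BE}. What we add is that this argument needs no side conditions and can replace the whole classification. No earlier result is used in our proofs.

\medskip\noindent\textbf{Broader impact.} The formula also applies to algorithms that are not best responses. It therefore covers agents who accept a worse guarantee in order to follow a prediction.

\medskip\noindent\textbf{Outline.} Sections~\ref{prelim} and~\ref{problem} fix the model. Section~\ref{predless} contains the main theorem \textbf{with its complete proof}. Sections~\ref{rational} and~\ref{pred} state two further applications, which are proved in the Appendix. Our theorems are numbered like their counterparts in \cite{IBB}.

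\section{Preliminaries}\label{prelim}

The input of an agent is the number $T\ge1$ of days on which it is active. Fix the algorithms of the other agents. Let $\mathrm{cost}(T)$ be what the agent pays, and let $\OPT(T)$ be the least it could pay if it knew $T$. Its \emph{competitive ratio} is
\[
c=\sup_{T\ge1}\frac{\mathrm{cost}(T)}{\OPT(T)},
\]
where $0/0=1$ and $x/0=\infty$ for $x>0$. A \emph{best response} is an algorithm that minimizes $c$. A \emph{competitive ratio equilibrium} is a profile in which every agent plays a best response.

\section{The Multiagent Ski-Rental Problem}\label{problem}

\begin{definition}[\cite{IBB,IBB2}]
There are $n$ agents and a group license with integer price $B\ge2$. A \emph{predictionless algorithm} for agent $i$ is a schedule of integer pledges $f_i(t)\ge0$, one for each day $t\ge1$. The license is bought on the first day $r$, if any, with $\sum_j f_j(r)\ge B$. An active agent $i$ pays rent 1 on each day before $r$, pays $f_i(r)$ on day $r$, and pays nothing afterwards.
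\end{definition}

As in the analysis of \cite{IBB}, an agent takes the schedules of the others as given and is uncertain only about its own $T$. We write $c_i$ for the competitive ratio of agent $i$, and $c_i^*$ for the best ratio available to it.

\begin{definition}
For agent $i$ and day $t$, let $\sigma_i(t)=\sum_{j\ne i}f_j(t)$. The agent's \emph{price} and its \emph{total cost of buying} on that day are
\[
p_i(t)=B-\min(B,\sigma_i(t)),\qquad P_i(t)=t-1+p_i(t).
\]
Put
\[
Z_i=\min_{t\ge1}P_i(t),\qquad \rho_i(t)=\frac{P_i(t)}{\min(t,Z_i)}\ \ge1 .
\]
\end{definition}

Since $P_i(1)\le B\le P_i(t)$ for $t>B$, the minimum defining $Z_i$ can be restricted to $t\le B$, as it is in \cite{IBB}. None of these quantities depends on $f_i$. Unlike \cite{IBB,IBB2}, we do not cut the price sequence off at its first zero.

\section{Multiagent Ski-Rental without Predictions}\label{predless}

We now state the main theorem. Two details differ from the printed version, and Example~\ref{ex} shows why they must.

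\begin{theorem}\label{main}
\begin{itemize}[leftmargin=*]
\item[(a).] The license is bought in every competitive ratio equilibrium.
\item[(b).] A profile $(f_1,\dots,f_n)$ is a competitive ratio equilibrium iff the following hold.
\begin{itemize}
\item[(i).] The license is bought on some day $r$, and $\sum_j f_j(r)=B$.
\item[(ii).] If $\sigma_i(r)=B$ and $r\le Z_i+1$, then $r=Z_i+1$ and $f_i(r)=0$.
\item[(iii).] If $\sigma_i(k)=B-1$ for some $k\le\min(r,Z_i)$, then either $k=r=Z_i$ and $f_i(r)=1$, or else $k=Z_i=r-1$, $f_i(r-1)=f_i(r)=0$ and $\sigma_i(r)=B$.
\item[(iv).] For every agent $i$ meeting neither of these two hypotheses, and every $t\ne r$,
\[
\min(B,\sigma_i(t))\le B+t-1-\min(t,Z_i)\,\frac{f_i(r)+r-1}{\min(r,Z_i)} .
\]
\end{itemize}
\end{itemize}
\end{theorem}

\paragraph{Highlights of Proof Ideas:} Until day $\min(r,Z_i)$, agent $i$ pays no more than the optimum. From that day on the optimum is at least $\min(r,Z_i)$, while the agent never pays more than its final bill. So $T=r$ is a worst input. The following proposition records this, with the index $i$ dropped.

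\begin{proposition}\label{prop}
If the license is bought on day $r$, then
\begin{equation}\label{ratio}
c=\frac{r-1+f(r)}{\min(r,Z)} .
\end{equation}
If it is never bought, then $c=\infty$. Moreover, $c^*=\min_t\rho(t)<\infty$.
\end{proposition}

\begin{proof}
If $Z=0$, the others buy the license on day 1. Then $\OPT=0$, the agent pays $f(1)$, and $\rho(1)=1$, so the claims hold by our conventions. Let $Z\ge1$, and let $A_t$ be the algorithm that pledges $p(t)$ on day $t$ and 0 on all other days. It pays at most $P(t)$ in total, even if the others buy the license earlier.

First, $\OPT(T)=\min(T,Z)$. Indeed, the agent either rents on all $T$ days or pays at least some $P(t)\ge Z$. Conversely, never pledging costs at most $T$, and $A_t$ with $P(t)=Z$ costs at most $Z$.

Next, suppose that an algorithm pays at most 1 per day before day $t$, and at most $C$ in total, where $C\ge Z$. If $T<\min(t,Z)$, it pays at most $T=\OPT(T)$. Otherwise $\OPT(T)\ge\min(t,Z)$. Hence
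\begin{equation}\label{upper}
c\le C/\min(t,Z).
\end{equation}

If the license is bought on day $r$, apply \eqref{upper} with $t=r$ and $C=r-1+f(r)\ge P(r)\ge Z$. The input $T=r$ gives equality, which proves \eqref{ratio}. If it is never bought, $c=\sup_T T/\min(T,Z)=\infty$.

Thus every algorithm has ratio at least some $\rho(r)$, while $A_t$ has ratio at most $\rho(t)$ by \eqref{upper}. Since $\rho$ is finite and tends to infinity, $c^*=\min_t\rho(t)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If the license is never bought, then $c_i=\infty>c_i^*$. This proves (a). So let it be bought on day $r$. Then $f_i(r)\ge p_i(r)$, and Proposition~\ref{prop} gives $c_i\ge\rho_i(r)\ge c_i^*$. Agent $i$ plays a best response iff both inequalities are tight, that is, iff
\begin{equation}\label{crit}
f_i(r)=p_i(r)\qquad\text{and}\qquad r\text{ minimizes }\rho_i .
\end{equation}

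The first condition holds for all $i$ iff (i) holds. A total of exactly $B$ gives $f_i(r)=p_i(r)$ for everyone, and a larger total gives $f_i(r)>p_i(r)$ for anyone with a positive pledge. Assume (i) from now on, so that $P_i(r)=r-1+f_i(r)$. It remains to write out the second condition for each kind of agent.

\begin{itemize}[leftmargin=*]
\item[-] \emph{The hypothesis of (ii) holds.} Then $f_i(r)=0$ and $Z_i\le P_i(r)=r-1\le Z_i$. So the conclusion of (ii) holds automatically. Also $\rho_i(r)=1$, so $r$ is a minimizer.

\item[-] \emph{The hypothesis of (iii) holds.} Then $Z_i\le P_i(k)=k\le\min(r,Z_i)$, so $k=Z_i=\min(r,Z_i)$ and $\rho_i(k)=1$. Thus $r$ is a minimizer iff $\rho_i(r)=1$, that is, iff $r-1+f_i(r)=k$. As $k\le r$, this means that $(r,f_i(r))$ is $(k,1)$ or $(k+1,0)$. These are the two alternatives of (iii). In the second one, $f_i(k)=0$ is automatic because the license is not bought on day $k$, and $\sigma_i(r)=B$ follows from (i).

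\item[-] \emph{Neither holds.} Then $Z_i\ge1$, since $Z_i=0$ would give $r=1$ and $\sigma_i(1)=B$, the hypothesis of (ii). Multiplying $\rho_i(r)\le\rho_i(t)$ by $\min(t,Z_i)$ and substituting $P_i(t)=B+t-1-\min(B,\sigma_i(t))$ gives exactly the inequality in (iv).\qedhere
\end{itemize}
\end{proof}

In \cite{IBB}, the last clause of (iii) reads $\sigma_i(k)=B$. This is evidently a misprint, since $\sigma_i(k)=B-1$. Also, the left side of (iv) is printed as $\sigma_i(t)$, without the cap at $B$. The cap matters only when the others schedule more than $B$ for a day after $r$.

The printed conditions imply ours, so Theorem~\ref{main} contains the printed ``if'' direction verbatim. The ``only if'' direction is false if either repair is omitted:

\begin{example}\label{ex}
Let $B=2$ and $n=3$. Put $f_1(1)=1$, $f_1(2)=2$ and $f_2(4)=f_3(4)=2$, with all other pledges 0. Then $r=2$. Agents 2 and 3 have $Z_i=1$ and ratio 1. Agent 1 has $Z_1=2$ and $\rho_1=(2,\frac32,2,\frac32,3,\frac72,\dots)$. By \eqref{crit}, this profile is an equilibrium. However, the printed (iii) fails for agent 2, for whom $k=1\ne r$. The printed (iv) fails for agent 1 at $t=4$, where it reads $4\le2$.
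\end{example}

The ratios attained in equilibrium come with the proof.

\begin{theorem}\label{ratios}
In an equilibrium, $c_i=1$ for the agents in (ii) and (iii), and $c_i=\frac{f_i(r)+r-1}{\min(r,Z_i)}$ for the agents in (iv).
\end{theorem}

\begin{proof}
We saw that $\min_t\rho_i(t)=1$ in the first two cases. The third is \eqref{ratio}.
\end{proof}

\subsection{Rational Agents without Self-Predictions}\label{rational}

A \emph{rational} agent in the sense of \cite{IBB} pledges either nothing or exactly the amount it predicts to be missing. With perfect predictions of the others, this means $f_i(t)\in\{0,p_i(t)\}$. We call a profile \emph{rational} if this holds for all $i$ and $t$. The algorithms $A_t$ are rational, so allowing only rational deviations does not change $c_i^*$.

\begin{theorem}\label{rat}
(a). In a rational equilibrium the license is bought on a day $r\le2B-1$, nobody pledges earlier, and the pledges $w_i=f_i(r)$ sum to $B$. Every agent with $w_i\ge1$ satisfies
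\begin{equation}\label{ratcond}
\begin{aligned}
(w_i-1)\min(B,r-1+w_i)&\le r(B-1)&&\text{if }r\le B,\\
r-1+w_i&\le2B-1&&\text{if }r>B.
\end{aligned}
\end{equation}
Conversely, any such pledges, with none on other days, form a rational equilibrium.

(b). In these equilibria, if $r\le B$, then $c_i=1+(w_i-1)/r$ when $w_i\ge1$, and $c_i=1$ when $w_i=0$. If $r>B$, then $c_i=(r-1+w_i)/B$ for every $i$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\section{Equilibria with Predictions}\label{pred}

Once its predictions are fixed, an algorithm with predictions becomes a schedule of pledges, and Proposition~\ref{prop} applies. An equilibrium with predictions requires, among other things, that agent $k$ be $\lambda$-robust for a prescribed $\lambda\ge1$. In \cite{IBB} this is defined as $c_k\le\lambda$ for all predictions, while the proofs there use $c_k\le\lambda c_k^*+1/\lambda-1$. We allow either meaning.

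\begin{theorem}\label{withpred}
Let agent $k$ be $\lambda$-robust, with $1\le\lambda<\infty$. The following hold for every choice of predictions.

(a). The license is bought on a day $r$ with $r-1+f_k(r)\le\lambda(2B-1)$.

(b). If $r\le Z_k$, then
\[
\frac{f_k(r)-1}{r}\le\lambda\,\frac{B-1}{Z_k}+\lambda+\frac1\lambda-2 .
\]
If the profile is rational, nobody pledges before day $r$ and the pledges on day $r$ sum to $B$.

(c). If $f_k(r)\ge1$ and the profile is rational, with no pledges after day $r$, then $c_k^*=\min\bigl(c_k,\,1+(B-1)/Z_k\bigr)$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Part (a) implies the bound given in \cite{IBB} for $r>Z_k$, which has the additional nonnegative term $(\lambda+1/\lambda-2)B$. The quantity in (c) is called there the competitive ratio of agent $k$. It is the best ratio available to that agent, and the ratio actually attained is \eqref{ratio}.

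\section{Limitations}

Like \cite{IBB}, we consider deterministic algorithms only, and we do not let the departure of one agent alter the prices faced by another. We also do not revisit the consistency analysis of the particular algorithm studied in \cite[Theorem~6]{IBB}, or the experiments on it.

\section{Conclusions and Open Problems}

The predictionless equilibria are the solutions of \eqref{crit}, and conditions (ii)--(iv) are its second half written out for three kinds of agents. The proof works because a deterministic profile has a single purchase day, and stopping on that day is a worst input for everyone. With randomized pledges there is no such day. Is there a comparably short criterion for the mixed equilibria, which \cite{IBB} leaves open?

\section{Appendix}

Both proofs use two remarks. First, a positive rational pledge brings the day's total to exactly $B$. So in a rational profile with purchase day $r$, nobody pledges before day $r$ and the pledges on day $r$ sum to $B$.

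Second, let $Z_i\ge1$ and put $g_i(t)=(t-1+B)/\min(t,Z_i)$. This function decreases up to $t=Z_i$ and increases afterwards. Since $\rho_i\le g_i$,
\begin{equation}\label{alone}
c_i^*\le\min_t g_i(t)=1+\frac{B-1}{Z_i}.
\end{equation}
Suppose that all pledges are made on day $r$ and sum to $B$. Then $\rho_i(r)=c_i$, and $\rho_i(t)=g_i(t)$ for $t\ne r$. As $\rho_i(r)\le g_i(r)$, we obtain
\begin{equation}\label{oneday}
c_i^*=\min\Bigl(c_i,\ 1+\frac{B-1}{Z_i}\Bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{rat}}

We treat both directions together. Consider either a rational equilibrium, or a profile whose only pledges are made on day $r$ and sum to $B$. A profile of the second kind is rational, since $p_i(r)=w_i$. In both cases $P_i(t)=t-1+B$ for $t<r$, and $P_i(r)=r-1+w_i$. We claim that
\[
Z_i=\min(B,\,r-1+w_i).
\]
The right side is $\min_{t\le r}P_i(t)$, so we must check that days $t>r$ do not lower the minimum. This is clear if $Z_i=0$, since only $P_i(1)$ can vanish. Without later pledges, $P_i(t)\ge B$. In an equilibrium with $Z_i\ge1$, the inequalities $\rho_i(t)\ge\rho_i(r)$ and $\min(t,Z_i)\ge\min(r,Z_i)$ give $P_i(t)\ge P_i(r)$. This proves the claim.

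It follows that $\min(r,Z_i)$ equals $B$ if $r>B$. If $r\le B$, it equals $r$ when $w_i\ge1$, and $r-1$ when $w_i=0$. Substituting in \eqref{ratio} gives the values in (b).

An agent with $w_i=0$ and $r\le B$ has ratio 1, so it plays a best response. Every other agent has $Z_i\ge1$. For such an agent, the inequality $c_i\le1+(B-1)/Z_i$ is necessary for a best response by \eqref{alone}. When there are no later pledges, it is also sufficient by \eqref{oneday}. With the values of $c_i$ and $Z_i$ just found, this inequality is \eqref{ratcond}.

Finally, let $r>B$. The condition for any agent with $w_i\ge1$ gives $r\le2B-1$, which implies the condition for the agents with $w_i=0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{withpred}}

Under either meaning of robustness $c_k$ is finite, so the purchase day $r$ exists. The last sentence of (b) is the first remark above. If $Z_k=0$, then $r=1$, finiteness forces $f_k(1)=0$, and nothing remains to prove. Let $Z_k\ge1$. We have
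\[
c_k\le\Lambda:=\lambda\Bigl(1+\frac{B-1}{Z_k}\Bigr)+\frac1\lambda-1 .
\]
Under the second meaning of robustness, this follows from \eqref{alone}. Under the first, it follows from $\Lambda-\lambda\ge\lambda/2+1/\lambda-1>0$, where we used $Z_k\le B\le2(B-1)$.

By \eqref{ratio} and $1/\lambda\le1$,
\[
r-1+f_k(r)\le\Lambda Z_k\le\lambda(Z_k+B-1)\le\lambda(2B-1),
\]
which is (a). If $r\le Z_k$, then $c_k=1+(f_k(r)-1)/r$, and $c_k\le\Lambda$ is the inequality in (b). Part (c) is \eqref{oneday}.\hfill$\square$

\end{document}
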